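# The Exact Worst-Case Quality of Group-Blind Fair Selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** A selection algorithm that must meet an adverse-impact requirement without seeing group labels can lose quality. Xu and Zhang (2024) showed that, with between-group difference at most $d$ and required adverse-impact ratio $r$, the retained fraction of ideal quality can fall to $(1+r)/(1+r+rd^2)$ as the selection rate $s$ tends to zero. We replace this one-sided bound with exact worst cases. Under their hypotheses, the worst-case fraction is exactly $s$ for every $d>0$. We then bound by $c$ the coefficient of variation of quality given the predictors. When the protected group is at most half of the pool and $d\le2$, we determine for every $c$ the best guarantee, relative to group-aware selection, that holds at all selection rates. For $c>0$ the worst-case loss is linear in small $d$, whereas the earlier bound is quadratic, and we find the exact coefficient. With equal groups, the four-fifths rule and $d=0.5$, the earlier bound exhibits a loss of 10%. The true worst case is 76%, even when quality is perfectly predictable. For perfectly predictable quality, we also find the exact number of interviews per position that lets screening remove the loss.

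**Key words:** fairness, machine learning, selection, screening, worst-case analysis

## 1 Introduction

Employers who use Machine Learning (ML) in hiring typically face two requirements. The algorithm may not use a candidate's protected group, and the minority selection rate must be at least a fraction $r$ of the majority rate. The quotient of these rates is the adverse-impact ratio (AIR). To satisfy both requirements, an algorithm may have to pass over strong candidates in favor of weaker ones whose predictors are more common in the minority group.

Xu and Zhang (2024) related the resulting loss to a between-group difference $\delta_\Gamma$, the largest standardized gap in mean quality over all regions of the predictor space. Their Theorem 2 provides, for every predictor density, a population with $\delta_\Gamma\le d$ in which the best group-blind quality $\pi_{\rm SE}$ falls short of the ideal quality $\pi_{\max}$. As the selection rate $s$ tends to zero, their upper bound on $\pi_{\rm SE}/\pi_{\max}$ becomes

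$$\frac{1+r}{1+r+rd^2}.\tag{1}$$

This shows that a loss can occur. It leaves open how large the loss can be, and whether a small between-group difference guarantees anything to an employer.

We answer both questions. With no further assumption, the worst-case ratio is $s$, which a lottery already attains (Theorem 1). A useful guarantee must therefore also limit the noise in quality. Our main result, Theorem 2, gives the best such guarantee at every noise level. Its proof compares each candidate with a single rejected candidate, and so reduces arbitrary populations to a two-parameter family. Theorem 3 evaluates the guarantee when noise is large, when noise is absent, and when $d$ is small. Theorem 4 gives corresponding results for screening.

Section 2 reviews related work. Sections 3 and 4 study selection without and with a bound on noise, and Section 5 turns to screening. Section 6 discusses implications and limitations. All proofs are in the Appendix.

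## 2 Literature Review

### 2.1 Group-Blind Selection

The inefficiency of pursuing diversity without group labels is well known in economics. Chan and Eyster (2003) showed that a college barred from using race may randomize admissions. Fryer et al. (2008) studied the shift of weight toward proxies for race, and Ray and Sethi (2010) showed that optimal blind rules need not be monotone in scores.

In ML, Corbett-Davies et al. (2017) and Menon and Williamson (2018) characterized optimal fair rules. Lipton et al. (2018) showed that blind rules are dominated by group-specific thresholds and can misorder candidates within a group. Zhang et al. (2023) derived the Lagrangian form of the optimal blind rule under an AIR constraint. We use this form, and the mechanism behind the constructions in Section 4 is the one identified in this literature. Our contribution is the exact size of the worst-case loss.

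### 2.2 Bounds on the Loss of Quality

The closest result is Theorem 2 of Xu and Zhang (2024). We know of no sharper bound in terms of $\delta_\Gamma$, and of no matching guarantee.

Other bounds address different comparisons. Hou and Zhang (2024) quantify the cost of group-blindness through minimax excess risk in classification. Bachmat and Livni Navon (2026) compare fair with unconstrained allocation under limited capacity. Emelianov et al. (2019) compare fairness at every stage of a selection process with fairness at the last stage only, and bound the ratio by the reciprocal of the final selection rate. The elementary lower bound in our Theorem 1 is of the same kind.

## 3 Selection without a Bound on Noise

### 3.1 Model

**Population of Candidates:** We use the model of Xu and Zhang (2024). A population $\Gamma$ is a distribution of $\langle\mathbf x,v,y\rangle$. The predictor vector $\mathbf x\in\Omega$ has a density, which is arbitrary but fixed throughout. The label $v\in\{0,1\}$ marks the minority group, whose share is $p=\Pr\{v=1\}\in(0,1)$. Quality $y\ge0$ has positive mean and finite variance. Write

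$$a(\mathbf x)=\Pr\{v=1\mid\mathbf x\},\quad m(\mathbf x)=\mathbb E(y\mid\mathbf x),\quad m_v(\mathbf x)=\mathbb E(y\mid\mathbf x,v),\quad V(u)=u(1-u).$$

Where $a(\mathbf x)\in\{0,1\}$, set $m_0=m_1=m$. The between-group difference is

$$\delta_\Gamma=\sup_{\Theta\subseteq\Omega}\frac{|\mathbb E(y\mid\mathbf x\in\Theta,v=0)-\mathbb E(y\mid\mathbf x\in\Theta,v=1)|}{\mathrm{SD}(y\mid\mathbf x\in\Theta)},$$

where the supremum is over measurable sets for which the quotient is defined. Thus $\delta_\Gamma\le d$ if and only if every $\Theta$ of positive probability satisfies

$$|\mathrm{Cov}(y,v\mid\Theta)|\le d\,V(\Pr\{v=1\mid\Theta\})\,\mathrm{SD}(y\mid\Theta).\tag{2}$$

**Selection Decisions:** A rule gives each candidate a selection probability $L\in[0,1]$. For $s\in(0,1)$ and $r\in[0,1]$, it is *feasible* if

$$\mathbb E L\le s,\qquad \mathbb E(Lv)\ge qs,\qquad\text{where } q=\frac{rp}{1-p+rp}\le p.\tag{3}$$

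These are the capacity and AIR constraints in Equation 11 of Xu and Zhang. Let

$$\pi_{\rm SE}\le\pi_{\rm ID}\le\pi_{\max}$$

be the maxima of $\mathbb E(Ly)$ over feasible rules that depend on $\mathbf x$, on $(\mathbf x,v)$, and on $(\mathbf x,v,y)$, respectively.

Both benchmarks appear in their paper. The value $\pi_{\max}$ is their Equation 20 with ties broken at random, and $\pi_{\rm ID}$ is the ideal outcome in their simulations. Only $\pi_{\rm ID}$ isolates the cost of blindness, since $\pi_{\max}$ can exceed $\pi_{\rm SE}$ even when $\mathbf x$, $v$ and $y$ are independent. Every upper bound on $\pi_{\rm SE}/\pi_{\rm ID}$ also bounds $\pi_{\rm SE}/\pi_{\max}$.

### 3.2 The Exact Worst Case

**THEOREM 1.** *Let $p,s\in(0,1)$, $r\in[0,1]$ and $d>0$. Every population satisfies $\pi_{\rm SE}\ge s\,\pi_{\max}$. There is a population with binary quality and $\delta_\Gamma\le d$ for which*

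$$\frac{\pi_{\rm SE}}{\pi_{\max}}=\frac{\pi_{\rm SE}}{\pi_{\rm ID}}=s.$$

*If $r=1$, quality can in addition be taken to be a function of $\mathbf x$.*

The limit (1) can therefore be replaced by zero, and at each fixed $s$ no further improvement is possible. (In particular, the finite-$s$ bound in Equation 22 of Xu and Zhang needs a restriction on $d$: its right side tends to $-2sr/(1+r)$ as $d\to\infty$.)

The general construction makes high quality a rare event, which inflates the standard deviation in $\delta_\Gamma$ relative to the mean. We next control this effect.

## 4 Selection with Bounded Noise

**DEFINITION 1 (NOISE LEVEL).** For $c\ge0$, let $\mathcal G(c,d)$ be the set of populations with minority share $p$, with $\delta_\Gamma\le d$, and with $\mathrm{SD}(y\mid\mathbf x)\le c\,m(\mathbf x)$ almost surely.

When $c=0$, quality is a function of the predictors and $\pi_{\rm ID}=\pi_{\max}$. In this section and the next, we assume

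$$0<p\le\tfrac12,\qquad 0<r<1,\qquad 0<d\le2,$$

so that $0<q<p$. Theorem 1 already settles $r=1$ at every noise level.

### 4.1 The Best Possible Guarantee

The worst populations have two types of candidates. A rare type has minority share $a<q$ and mean quality $z-a$. The rest of the pool has minority share close to $p$ and mean quality close to $z-p$. The following definition expresses the condition $\delta_\Gamma\le d$ for such populations.

**DEFINITION 2 (ADMISSIBLE PAIR).** Put $\kappa=cd$ and

$$k=(u-a)(b-u),\qquad N=1+\kappa(1+z-a-b-u),$$

$$H(a,b,z;u)=2\kappa NV(u)(z-u)+(d^2+\kappa^2)V(u)^2-kN^2.$$

A pair $(a,z)$ with $0\le a<p\le z$ is *admissible* if $H(a,p,z;u)\ge0$ for all $u\in[a,p]$. Define

$$\rho(c,d)=\inf_{\substack{(a,z)\text{ admissible}\\ a<q}}\Phi(a,z),\qquad \Phi(a,z)=\frac{z-q}{(z-a)\,(1+\kappa(1-a))},\tag{4}$$

with $\rho(c,d)=1$ if there is no such pair.

Testing admissibility only requires checking the sign of a polynomial of degree at most four on an interval.

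**THEOREM 2.** *For every $c\ge0$, every $\Gamma\in\mathcal G(c,d)$ and every $s\in(0,1)$,*

$$\pi_{\rm SE}\ge\rho(c,d)\,\pi_{\rm ID}.$$

*The constant is best possible. For every $\varepsilon>0$, some $\Gamma\in\mathcal G(c,d)$ satisfies*

$$\frac{\pi_{\rm SE}}{\pi_{\max}}\le\frac{\pi_{\rm SE}}{\pi_{\rm ID}}\le\rho(c,d)+\varepsilon$$

*for all sufficiently small $s$.*

### 4.2 Evaluating the Guarantee

Let

$$a_d=\max_{0\le u<p}\left\{u-\frac{d^2V(u)^2}{p-u}\right\}\in(0,p),\qquad J=\frac{q(1-q)}{p-q}.$$

**THEOREM 3.**

*(a) For all $c$, we have $\rho(c,d)\ge\dfrac{1-q/p}{1+cd}$, with equality when $cd\ge1$.*

*(b) Without noise, $\rho(0,d)=\min\left\{1,\dfrac{p-q}{p-a_d}\right\}$.*

*(c) For all $c$,*

$$\frac1{\rho(c,d)}\le1+(1-q)\kappa+(1+p\kappa)\left(2J\kappa+J^2(d^2+\kappa^2)\right).$$

*For fixed $c>0$, as $d\to0$,*

$$\rho(c,d)=1-\frac{p+q}{p(1-r)}\,cd+O(d^2).$$

Part (b) identifies a threshold. With perfectly predictable quality, blindness costs nothing in every population and at every selection rate exactly when $a_d\ge q$. Part (c) shows that any positive noise level removes this threshold. The worst-case loss is then of order $d$, whereas the loss in (1) is of order $d^2$. Its coefficient diverges as the AIR requirement approaches exact parity.

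### 4.3 Comparison with the Earlier Bound

Table 1 compares the results under the four-fifths rule. At $d=0.5$ and $d=1$, the two values discussed by Xu and Zhang, most of the gap to (1) is already present without noise.

**Table 1. Retained fraction of ideal quality as $s\to0$, for $p=0.5$ and $r=0.8$**

| $d$ | Upper bound (1) | Exact, $c=0$ | Exact, $c=1/d$ | Exact, unrestricted noise |
|---|---|---|---|---|
| 0.1 | 0.996 | 1 | 0.056 | 0 |
| 0.5 | 0.900 | 0.237 | 0.056 | 0 |
| 1.0 | 0.692 | 0.144 | 0.056 | 0 |

*Note.* Bound (1) places no restriction on noise, so its direct counterpart is the last column.

## 5 Selection vs. Screening

Xu and Zhang propose that the algorithm screen candidates for an interview. In their model, a blind rule $L(\mathbf x)$ retains mass at most $s_1\in[s,1)$, and an ideal interview then observes $v$ and $y$. A candidate's overall probability of being hired is $T(\mathbf x,v,y)\le L(\mathbf x)$, and $T$ must satisfy (3). Let $\pi_{\rm SC}$ be the maximum of $\mathbb E(Ty)$ over both stages, and let $n=s_1/s$ be the number of interviews per position.

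**THEOREM 4.**

*(a) Over all populations with $\delta_\Gamma\le d$, the minimum of $\pi_{\rm SC}/\pi_{\max}$ is $s_1$.*

*(b) Every $\Gamma\in\mathcal G(0,d)$ satisfies $\pi_{\rm SC}\ge g\,\pi_{\max}$, where*

$$g=\min\{1,\ \zeta,\ 1-q+a_d\zeta\},\qquad \zeta=\min\left\{n,\ \frac{np-q}{p-a_d}\right\}.$$

*For fixed $n$, the infimum of $\pi_{\rm SC}/\pi_{\max}$ over $\mathcal G(0,d)$ tends to $g$ as $s\to0$. In particular, $n\ge1$ interviews per position eliminate the loss in all these populations and at all selection rates if and only if $n\ge q/a_d$.*

For $p=0.5$, $r=0.8$ and $d=0.5$, we have $a_d\approx0.266$. Hence 1.7 interviews per position raise the guarantee from about 24% of ideal quality to 100%. For $d=1$, the required number is about 3.9.

## 6 Discussions

### 6.1 Policy and Managerial Implications

A small standardized difference between groups does not by itself show that blind selection is inexpensive, even if the difference is small in every region of the predictor space. An assessment should also consider the noise in quality and the slack $1-r$ in the AIR requirement. Given these quantities, Theorem 2 supplies a guarantee that needs no parametric model. Theorem 4 supports the case for screening made by Xu and Zhang and shows where it stops. A short list suffices when quality is perfectly predictable, while with unrestricted noise no shortlist has a better worst case than a random one.

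### 6.2 Limitations

Theorems 2–4 assume $p\le1/2$ and $d\le2$. The guarantees in Theorems 2 and 4(b) hold at every selection rate, but we prove them tight only as $s\to0$. We have not determined the screening guarantee for $0<c<\infty$. Finally, we inherit the assumptions that the population is known and that the interview is ideal and may use group membership. We make no claim about the legality of such an interview.

## Appendix: Proofs

We repeatedly use one observation. A feasible rule selects majority mass at most $(1-q)s$. Conversely, a rule with total mass at most $s$ and majority mass at most $(1-q)s$ can be *completed* to a feasible rule by adding minority candidates until their mass is at least $qs$. Completion does not reduce quality, because $y\ge0$.

### A.1 Proof of Theorem 1

The rule $L\equiv s$ is feasible, so $\pi_{\rm SE}\ge s\,\mathbb Ey\ge s\,\pi_{\max}$.

For the construction, take $0<\varepsilon<\min\{p,1-p,(1-q)s\}$ and $h=\min\{1,\varepsilon d^2/2\}$. Split $\Omega$ into sets $A$ and $B$ with $\Pr(A)=(1-\varepsilon-p)/(1-2\varepsilon)$. Set $a(\mathbf x)=\varepsilon$ on $A$ and $a(\mathbf x)=1-\varepsilon$ on $B$. The overall minority share is then $p$.

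Call the minority candidates in $A$ and the majority candidates in $B$ *atypical*. Give atypical candidates Bernoulli($h$) quality and all others quality zero. Given any $\mathbf x$, quality is Bernoulli($\varepsilon h$). On every $\Theta$, both group means lie in $[0,h]$ and the standard deviation is at least $\sqrt{\varepsilon h/2}$. Hence $\delta_\Gamma\le\sqrt{2h/\varepsilon}\le d$.

Since $m$ is constant, $\pi_{\rm SE}=s\,\mathbb Ey$. The atypical candidates have mass $\varepsilon\le(1-q)s$ and are identified by $(\mathbf x,v)$. Selecting all of them and completing gives $\pi_{\rm ID}=\pi_{\max}=\mathbb Ey$.

Now let $r=1$, so that $q=p$. Take a set $A$ of probability $\alpha=(1-p)s$ and let $y=\mathbb 1_A(\mathbf x)$. Give $A$ a constant minority share $a<p$, and give its complement $B$ the share $b$ defined by $(1-\alpha)(b-p)=\alpha(p-a)$. If a fraction $t$ of $\Theta$ lies in $A$, then

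$$|\mathrm{Cov}(y,v\mid\Theta)|=t(1-t)(b-a),\qquad \mathrm{SD}(y\mid\Theta)=\sqrt{t(1-t)}.$$

So (2) holds for all $\Theta$ when $a$ is close enough to $p$.

A feasible blind rule satisfies $\mathbb E[L(a(\mathbf x)-p)]\ge0$. Its average on $A$ is therefore at most its average on $B$, and hence at most $s$. This gives $\pi_{\rm SE}\le s\alpha$. Selecting $A$ and completing gives $\pi_{\rm ID}=\pi_{\max}=\alpha$. ∎

### A.2 Reduction to Two Types

**LEMMA 1.** *For $\Gamma\in\mathcal G(c,d)$, there is a set $\Omega_0$ of probability one on which the noise bound holds and which has the following properties. For $\mathbf x,\mathbf x'\in\Omega_0$, every mixture of the conditional laws of $(v,y)$ at $\mathbf x$ and $\mathbf x'$ satisfies (2). Also, on $\Omega_0$,*

$$\max\{m_0,m_1\}\le\big(1+\kappa\max\{a,1-a\}\big)\,m.\tag{5}$$

*Proof.* Let $M(\mathbf x)=\mathbb E[(v,y,y^2,vy)\mid\mathbf x]$. Inequality (2) is a closed condition on the vector $\mathbb E(M\mid\Theta)$. Let $\Omega_0$ be the set where the noise bound holds and $M(\mathbf x)$ lies in the support of the law of $M$.

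Fix $\mathbf x,\mathbf x'\in\Omega_0$, $t\in[0,1]$ and $\varepsilon>0$. The two sets on which $M$ is within $\varepsilon$ of $M(\mathbf x)$ and of $M(\mathbf x')$ have positive probability. Because the predictors have a density, these sets contain disjoint subsets with probabilities in the ratio $t:(1-t)$. Apply (2) to their union and let $\varepsilon\to0$.

Taking $t=1$ and using $\mathrm{Cov}(y,v\mid\mathbf x)=V(a)(m_1-m_0)$ gives $|m_1-m_0|\le\kappa m$. Inequality (5) follows from $m_1=m+(1-a)(m_1-m_0)$ and $m_0=m-a(m_1-m_0)$. ∎

**LEMMA 2.** *Let $0\le a<b\le\min\{1,z\}$. Consider two types with minority shares $w\in\{a,b\}$ and mean qualities $z-w$. Suppose that, within type $w$,*

$$\mathrm{Var}(y)\le c^2(z-w)^2,\qquad \mathrm{Cov}(y,v)\le\kappa V(w)(z-w).\tag{6}$$

*Then their mixture with minority share $u\in[a,b]$ satisfies*

$$\mathrm{Var}(y)\le S^2:=c^2(z-u)^2+(1+c^2)k,\qquad \mathrm{Cov}(y,v)\le K:=\kappa V(u)(z-u)-kN,$$

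*with equalities if (6) holds with equalities. Moreover,*

$$d^2V(u)^2S^2-K^2=k\,H(a,b,z;u).\tag{7}$$

*Proof.* In the mixture, $w$ has mean $u$ and variance $k$, and $\mathbb Ew^3=u^3+k(a+b+u)$. Therefore

$$\mathbb E(z-w)^2=(z-u)^2+k,\qquad \mathbb E[V(w)(z-w)]=V(u)(z-u)-k(1+z-a-b-u).$$

Variation between the types contributes $k$ to the variance and $-k$ to the covariance. The laws of total variance and total covariance give the two bounds. On expanding the left side of (7), the terms $\kappa^2V(u)^2(z-u)^2$ cancel, and $kH$ remains. ∎

For $a<u<p\le b\le z$ we have $k>0$. We also have $N\ge1$, because $a+u\le2p\le1$. In this range, $H\ge0$ is equivalent to

$$\frac{2\kappa V(u)(z-u)}{kN}+\frac{(d^2+\kappa^2)V(u)^2}{kN^2}\ge1.\tag{8}$$

**LEMMA 3.** *Let $\kappa\le1$, $\Gamma\in\mathcal G(c,d)$ and $\mathbf x,\mathbf x'\in\Omega_0$. Suppose that $a=a(\mathbf x)<p<b=a(\mathbf x')$ and $m(\mathbf x)>m(\mathbf x')$. Define $\beta>0$ and $z\ge b$ by*

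$$m(\mathbf x)=\beta(z-a),\qquad m(\mathbf x')=\beta(z-b).\tag{9}$$

*Then $(a,z)$ is admissible.*

*Proof.* Rescale $y$ so that $\beta=1$. The conditional laws at $\mathbf x$ and $\mathbf x'$ satisfy (6), by the noise bound and the inequality $|m_1-m_0|\le\kappa m$. Fix $u\in(a,p)$. Lemmas 1 and 2, applied to the mixture with share $u$, give

$$K\ge\mathrm{Cov}(y,v)\ge-dV(u)\,\mathrm{SD}(y)\ge-dV(u)S.$$

Also $K\le\kappa V(u)(z-u)\le dV(u)S$. By (7), $H(a,b,z;u)\ge0$.

Now lower $b$ to $p$, keeping $a,z,u$ fixed. Throughout this change,

$$N-2\kappa(b-u)=1+\kappa\big[(1-2b)+(z-b)+(u-a)\big]\ge1-\kappa\ge0.$$

Thus $\partial_b\log(kN^j)=1/(b-u)-j\kappa/N\ge0$ for $j=1,2$. Neither denominator in (8) increases as $b$ is lowered, so $H(a,p,z;u)\ge0$. At the endpoints $u=a$ and $u=p$, this inequality holds because $k=0$. ∎

**LEMMA 4.** *Let $(a,z)$ be admissible, and suppose that $\kappa\le1$ or $z=p$. Let $a'\in(a,p)$ satisfy $\kappa a'<1$. For every $b>p$ sufficiently close to $p$, put $z'=z+b-p$. Then there is a population in $\mathcal G(c,d)$ with the following properties:*

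- *$a(\mathbf x)=a'$ on a set $A$ of positive probability, and $a(\mathbf x)=b$ elsewhere;*
- *$m(\mathbf x)=z'-a(\mathbf x)$;*
- *$m_1=(z'-a')(1+\kappa(1-a'))$ on $A$.*

*Proof.* For $u\in(a',p)$, replacing $a$ by $a'$ strictly decreases both denominators in (8). Hence $H(a',p,z;u)>0$. This also holds at $u=a'$ and $u=p$, where $k=0$ and $V(u)>0$. By continuity and compactness, $H(a',b,z';u)>0$ on $[a',b]$ for $b$ close to $p$.

Choose $A$ with probability $(b-p)/(b-a')$, which makes the overall minority share $p$. On the type with share $w\in\{a',b\}$, set

$$m_0=(z'-w)(1-\kappa w),\qquad m_1=(z'-w)(1+\kappa(1-w)).$$

These values are nonnegative. For $w=a'$ this follows from $\kappa a'<1$. For $w=b$, either $\kappa\le1$ or $z'-b=0$.

Let $y=m_v\xi$, where, within the type, $\xi\ge0$ is independent of $(\mathbf x,v)$ and

$$\mathbb E\xi=1,\qquad \mathbb E\xi^2=\frac{1+c^2}{1+\kappa^2V(w)}.$$

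The last quantity is at least one because $d\le2$, so a scaled Bernoulli variable will do. Each type now has mean $z'-w$ and satisfies (6) with equalities. Every $\Theta$ is a mixture of the two types, so (7) gives (2). ∎

### A.3 Proof of Theorem 3

This proof uses only Definition 2. Here $b=p$, and we write $N(u)$ and $k(u)$ to show the dependence on $u$.

**Part (a).** For $0\le a<q$ and $z\ge p$,

$$\Phi(a,z)\ge\frac{1-q/z}{1+\kappa}\ge\frac{1-q/p}{1+\kappa}=\Phi(0,p).\tag{10}$$

It remains to show that $(0,p)$ is admissible when $\kappa\ge1$. Put $w=\kappa(1-u)$, so that $N=1+w$. Dropping the term $d^2V(u)^2$ gives

$$H(0,p,p;u)\ge u(p-u)(w^2-1)+u^2w^2=u(pw^2-p+u).$$

Since $w^2\ge1-2u$, the right side is at least $u^2(1-2p)\ge0$.

**Part (b).** When $\kappa=0$, admissibility means that $(u-a)(p-u)\le d^2V(u)^2$ on $[a,p]$. This inequality is automatic for $u<a$, so admissibility is equivalent to $a\ge a_d$. For $a<q$, the function $\Phi=(z-q)/(z-a)$ increases in both arguments. The infimum is thus attained at $(a_d,p)$ if $a_d<q$, and is over an empty set otherwise.

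**Part (c).** Direct expansion gives

$$\frac1{\Phi(a,z)}=1+(1-q)\kappa+\frac{(q-a)(N(q)+p\kappa)}{z-q}.\tag{11}$$

For an admissible pair with $a<q$, divide $H(a,p,z;q)\ge0$ by $N(q)(z-q)(p-q)$. Using $N(q)\ge1$ and $z\ge p$, we obtain

$$\frac{(q-a)N(q)}{z-q}\le2J\kappa+J^2(d^2+\kappa^2).$$

Since $N(q)+p\kappa\le(1+p\kappa)N(q)$, the stated bound on $1/\rho$ follows.

For the matching estimate, let $c>0$. Define $\eta$, $a$ and $z$ by

$$\frac1{1-\eta}=\frac{q^2}p+\frac{(1-q)^2}{1-p},\qquad a=\frac{(1-\eta)q^2}p,\qquad \kappa(z-p)=\frac{\eta\,(1+\kappa(1-a-p))}{2-\eta}.$$

The first right side equals $1+(p-q)^2/V(p)$. Hence $0<\eta<1$, $0<a<q$ and $z-p\ge\eta/(2\kappa)$. We also have

$$\eta V(u)-k(u)=(1-\eta)(u-q)^2,$$

because the two quadratics have the same leading coefficient and agree at $0$ and $1$. It follows that $k(u)\le\eta V(u)$ and that $q-a=\eta J$.

The choice of $z$ gives $\eta N(p)=2\kappa(z-p)$, and therefore $\eta N(u)\le2\kappa(z-u)$ for $u\le p$. Thus $kN^2\le2\kappa NV(u)(z-u)$ on $[a,p]$, and $(a,z)$ is admissible. By (11) and $N(q)\ge N(p)$,

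$$\frac1\rho\ge1+(1-q)\kappa+2J\kappa\,\frac{z-p}{z-q}=1+(1-q+2J)\kappa-O(\kappa^2).$$

The two estimates agree up to $O(d^2)$. Finally, $p-q=p(1-r)(1-q)$ gives $1-q+2J=(p+q)/(p(1-r))$. ∎

### A.4 Proof of Theorem 2

Write $\rho=\rho(c,d)$. We first note that

$$\rho\le1/(1+\kappa).\tag{12}$$

This is immediate if $\kappa=0$. If $\kappa>0$, take $a=0$, $b=p$ and $z$ large. Then $k\le V(u)$ and $N\le2\kappa(z-u)$ on $[0,p]$. So $(0,z)$ is admissible, and $\Phi(0,z)<1/(1+\kappa)$.

**Step 1: Multipliers.** The blind problem maximizes $\mathbb E(Lm)$ over $0\le L\le1$, subject to $\mathbb EL\le s$ and $\mathbb E(La)\ge qs$. An optimizer $L^*$ exists by weak-star compactness. A constant rule with value in $(qs/p,s)$ satisfies both constraints strictly.

The Lagrange multiplier theorem for convex programs with a strictly feasible point (Luenberger 1969, Section 8.3) therefore gives $\mu,\lambda\ge0$ such that $L^*$ maximizes $\mathbb E[L(m+\lambda a-\mu)]$ over $0\le L\le1$, and

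$$\mu(s-\mathbb EL^*)=\lambda(\mathbb E(L^*a)-qs)=0.$$

Put $e=\max\{m+\lambda a-\mu,0\}$ and $\tau=\mu-\lambda q$. Then $e=0$ almost everywhere on $\{L^*<1\}$, and

$$\pi_{\rm SE}=\tau s+\mathbb Ee,\qquad m+\lambda(a-q)\le\tau+e.\tag{13}$$

**Step 2: A rejected candidate.** Suppose that $\lambda>0$. Then $\mathbb E[(1-L^*)a]=p-qs>0$. If $\mu$ were zero, we would have $e>0$, and hence $L^*=1$, almost everywhere on $\{a>0\}$. This contradicts the preceding identity. Thus $\mu>0$ and $\mathbb EL^*=s$, which gives

$$\mathbb E[(1-L^*)(a-p)]=s(p-q)>0.$$

We can therefore fix $\mathbf x'\in\Omega_0$ with $b=a(\mathbf x')>p$ and $e(\mathbf x')=0$.

**Step 3: A pointwise bound.** We claim that every $\mathbf x\in\Omega_0$ satisfies

$$\rho\max\{m_0(\mathbf x),m_1(\mathbf x)\}\le\tau+e(\mathbf x).\tag{14}$$

Write $a=a(\mathbf x)$. If $\lambda=0$ or $a\ge q$, then (13) gives $m(\mathbf x)\le\tau+e(\mathbf x)$. The claim follows from (5) and (12).

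Otherwise, let $\theta=(b-q)/(b-a)\in(0,1)$, so that $\theta a+(1-\theta)b=q$. Averaging (13) at $\mathbf x$ and $\mathbf x'$ gives

$$\theta m(\mathbf x)+(1-\theta)m(\mathbf x')\le\tau+\theta e(\mathbf x)\le\tau+e(\mathbf x).\tag{15}$$

If $m(\mathbf x')\ge m(\mathbf x)$, then again $m(\mathbf x)\le\tau+e(\mathbf x)$, and the claim follows as before.

If $m(\mathbf x')<m(\mathbf x)$, define $\beta$ and $z$ by (9). The left side of (15) equals $\beta(z-q)$. Since $a<1/2$, inequality (5) gives

$$\Phi(a,z)\max\{m_0(\mathbf x),m_1(\mathbf x)\}\le\beta(z-q).$$

It remains to check that $\rho\le\Phi(a,z)$. For $\kappa\le1$, this follows from Lemma 3. For $\kappa>1$, it follows from (10) and Theorem 3(a). This proves (14).

**Step 4: The guarantee.** Let $L(\mathbf x,v)$ be feasible. Enlarging it if necessary, we may assume that $\mathbb EL=s$. By (14), $e\ge0$ and (13),

$$\rho\,\mathbb E(Ly)=\rho\,\mathbb E(Lm_v)\le\mathbb E[L(\tau+e)]\le\tau s+\mathbb Ee=\pi_{\rm SE}.$$

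**Step 5: Sharpness.** If $\rho=1$, any population in the class will do, such as one with constant quality. Otherwise, choose an admissible pair $(a,z)$ with $a<q$ and $\Phi(a,z)<\rho+\varepsilon/2$. When $\kappa>1$, choose $(0,p)$. Take the population given by Lemma 4.

Every feasible blind rule satisfies

$$\mathbb E(Ly)=z'\,\mathbb EL-\mathbb E(Lv)\le s(z'-q).$$

If $s\le a'\Pr(A)$, a group-aware rule can fill all positions with minority candidates from $A$. Hence $\pi_{\rm ID}\ge s(z'-a')(1+\kappa(1-a'))$, and $\pi_{\rm SE}/\pi_{\rm ID}\le\Phi(a',z')$. Taking $a'$ close to $a$, and then $b$ close to $p$, makes this at most $\rho+\varepsilon$. ∎

### A.5 Proof of Theorem 4

**Part (a).** Let $T^*$ attain $\pi_{\max}$. Use the shortlist $L\equiv s_1$, hire according to $s_1T^*$, and complete. Completion within the shortlist is possible because its minority mass is $s_1p\ge qs$. Thus $\pi_{\rm SC}\ge s_1\pi_{\max}$. In the first population of Section A.1, every shortlist satisfies $\mathbb E(Ly)\le s_1\mathbb Ey=s_1\pi_{\max}$, so equality holds there.

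**Part (b).** Here $y=m(\mathbf x)$.

*Minority share at the top.* Every set $U=\{m>t\}$ or $U=\{m\ge t\}$ of positive probability has minority share at least $a_d$. Otherwise its complement would have positive probability and minority share above $p$. We could then choose $\mathbf x\in U$ and $\mathbf x'\notin U$, both in $\Omega_0$, with $a(\mathbf x)<a_d$ and $a(\mathbf x')>p$. Lemma 3 would give an admissible pair with first coordinate below $a_d$, contrary to the proof of Theorem 3(b).

Rank the candidates by decreasing $y$, breaking ties independently at random. Let $W(\mathbf x)$ be the probability of belonging to the top segment of mass $\zeta s$. The function $W$ is a convex combination of indicators of two upper level sets, so $\mathbb E(Wv)\ge a_d\zeta s$.

*The shortlist.* Set $L=W+\omega(1-W)$, where $\omega=(s_1-\zeta s)/(1-\zeta s)$. Then $\mathbb EL=s_1$, and

$$\mathbb E(Lv)\ge a_d\zeta s+\omega(p-a_d\zeta s)\ge a_d\zeta s+p(s_1-\zeta s)\ge qs.$$

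The last inequality follows from the definition of $\zeta$. Completion within this shortlist is therefore possible.

*The interview.* Let $G$ be the rule that goes down the full ranking, skips majority candidates once it has taken mass $(1-q)s$ of them, and stops at total mass $s$. From any top segment $U$, it takes mass

$$\min\{s,\ \Pr(U),\ (1-q)s+\Pr(U,v=1)\}.$$

No feasible rule takes more from $U$. Applying this to $U=\{y>t\}$ and integrating over $t\ge0$ gives $\mathbb E(Gy)\ge\pi_{\max}$.

From the top segment of mass $\zeta s$, the rule $G$ takes mass at least $gs$. These are its best hires, so their total quality is at least $g\,\mathbb E(Gy)$. All of them are on the shortlist. Hiring them and completing proves that $\pi_{\rm SC}\ge g\,\pi_{\max}$.

*Sharpness.* Apply Lemma 4 to the admissible pair $(a_d,p)$. After rescaling, $y=1$ on $A$ and $y=0$ elsewhere. For $s\le a'\Pr(A)$, we have $\pi_{\max}=s$.

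Suppose that a shortlist takes mass $ws$ from $A$ and permits a feasible final selection. Then $w\le n$ and $a'w+b(n-w)\ge q$, so

$$w\le\min\left\{n,\frac{nb-q}{b-a'}\right\}.$$

The final quality is at most $s\min\{1,w,1-q+a'w\}$. Letting $b\downarrow p$ and $a'\downarrow a_d$ proves the claim about the limit.

Finally, if $n\ge q/a_d$, then $\zeta=n$ and $g=1$. If $n<q/a_d$, then $g\le1-q+a_dn<1$. ∎
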